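# Pointwise Q-quadratic convergence of Newton's method for convex semilinear elliptic equations in dimensions up to five

Claude

*Autonomous unpublished manuscript*

**Abstract.** Newton's method is considered near a strictly stable solution of a smooth convection–diffusion–reaction Dirichlet problem with a strongly convex reaction term. We ask whether the error converges Q-quadratically at each *point* of the domain, and find that the answer depends on the space dimension $d$. If $d\le5$ it does, from every nearby starting point, and the Q-factor is comparable to the reciprocal of the distance to the boundary. Discretizations that converge in the maximum norm inherit this rate componentwise away from the boundary, with mesh-independent constants. If $d=6$, there is a problem for which the property fails almost everywhere, from every nearby starting point other than the solution. If $d\ge7$, every problem of the class has starting points arbitrarily close to the solution from which the quadratic error quotients grow geometrically at all points but one.

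**Key words.** Newton's method, componentwise Q-quadratic convergence, semilinear elliptic equations, mesh independence

## 1. Introduction

Our subject is the boundary value problem

$$F(u)\equiv-\Delta u+b\cdot\nabla u-f(x,u)=0\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega. \tag{1.1}$$

Here $\Omega\subset\mathbb R^d$ is a bounded connected open set with smooth boundary, and $b:\overline\Omega\to\mathbb R^d$ and $f:\overline\Omega\times\mathbb R\to\mathbb R$ are smooth. Throughout, $u^*$ is a classical solution with the following properties.

**A1.** The principal Dirichlet eigenvalue $\lambda_1$ of $J=-\Delta+b\cdot\nabla-f_u(x,u^*)$ is positive.

**A2.** The function $a(x)=\frac12f_{uu}(x,u^*(x))$ is positive on $\overline\Omega$.

The lower branch of the Bratu problem is a familiar instance. The case $a<0$ is covered by changing the sign of $u$.

If $u_0\in C(\overline\Omega)$ is close to $u^*$ in the maximum norm $\|\cdot\|$, the Newton iterates

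$$-\Delta u_{k+1}+b\cdot\nabla u_{k+1}=f(x,u_k)+f_u(x,u_k)(u_{k+1}-u_k),\qquad u_{k+1}|_{\partial\Omega}=0, \tag{1.2}$$

are well defined, and the errors $e_k=u^*-u_k$ satisfy $\|e_{k+1}\|\le C\|e_k\|^2$. This estimate gives no control of the quotient

$$q_k(x)=\frac{e_{k+1}(x)}{e_k(x)^2}$$

at a given point $x$.

Gould, Orban, Sartenaer and Toint [10] drew attention to this distinction for finite systems. They showed that Newton's method need not converge at a fast Q-rate in any component, even for $Px+x^2=0$, where $P$ is a cyclic permutation and the square is taken componentwise. Their remedy is a path-following method that enforces the expansion $x^*+\mu x'+o(\mu)$ and attains any Q-order below two in the components where $x'$ is nonzero. One of their motivations is a discretized flow problem in which the far field settles faster than the region near the body.

This suggests a question that they do not pursue. When the components are the values of the solution of an elliptic equation, does the unmodified Newton method converge Q-quadratically in each of them? Replacing $P$ by the Laplacian shows what kind of answer to expect.

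*Example 1.1.* Consider $\Delta u+u^2=0$ in the unit ball of $\mathbb R^d$, with $u^*=0$, and any sufficiently small $u_0\ne0$. If $d\le5$, Theorem 3.2 shows that $q_k(x)$ has a finite positive limit at every interior point. If $d=6$, then $\limsup_kq_k(x)=\infty$ at almost every point (see the Appendix). □

We show that, under **A1**–**A2**, five is the largest dimension in which pointwise Q-quadratic convergence is guaranteed. Let $\delta(x)$ be the distance from $x$ to $\partial\Omega$.

- If $d\le5$, then $q_k(x)$ is eventually comparable to $1/\delta(x)$, with constants independent of the nearby starting point (Theorem 3.1). If also $b=0$, Newton's method produces the expansion of [10] by itself, with exponent exactly two (Theorem 3.2).
- If $d\le 5$, the same bounds hold away from the boundary, uniformly in the mesh, for discretizations that converge in the maximum norm (Theorem 4.1).
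- If $d\ge7$, every problem has Newton sequences along which $q_k(x)$ grows like $\Lambda_d^k$ at all points but one. The number $\Lambda_d>1$ depends only on $d$ (Theorem 5.1).

Monotone convergence of Newton's method for convex problems is classical [11, 13]. The quadratic estimates in that theory, in the mesh-independence principle [2], and in recent finite element analyses such as [5] are normwise. We know of no earlier pointwise Q-rate for (1.2).

Our analysis treats the errors as the iterates of a nonlinear inverse power method. The closest work on such iterations is that of Olson, Shukla, Simpson and Spirn [12] on Petviashvili's method; see also [6]. For a self-adjoint subcritical problem, they prove that a Sobolev quotient does not increase, that a subsequence converges, and that the whole sequence converges under a spectral assumption. Lemma 3.2 refines their monotonicity inequality. That inequality does not survive convection, and the bound it gives depends on the starting point. We overcome both difficulties with a quantitative form of the Liouville theorems of Gidas and Spruck [8], which makes the quotient contract whenever it is large.

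Unless stated otherwise, $c$ and $C$ are positive constants depending only on $\Omega$, $b$, $f$ and $u^*$, and $A\asymp B$ means $cB\le A\le CB$. The constants in $O(\cdot)$ and $\Theta(\cdot)$ may also depend on the sequence and on the point $x$. The $L^p$ norm is $\|\cdot\|_p$, and we omit the first argument of $f$. A *Newton sequence* is a sequence (1.2) with $0<\|e_0\|<\eta$, where $\eta$ is a sufficiently small constant of the problem.

Section 2 derives the error recurrence and a bound valid in all dimensions. Section 3 treats $d\le5$, and §4 applies the result to finite systems. Higher dimensions are discussed in §5, and §6 concludes.

## 2. The Newton error as a nonlinear power iteration

Subtracting (1.2) from (1.1) and using Taylor's formula gives

$$(J+V_k)e_{k+1}=a_ke_k^2,\qquad e_{k+1}|_{\partial\Omega}=0, \tag{2.1}$$

where $V_k=f_u(u^*)-f_u(u_k)$ and $a_k=\int_0^1(1-t)f_{uu}(u_k+te_k)\,dt$. Set

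$$\epsilon_k=\|V_k\|+\|a_k/a-1\|.$$

For a Newton sequence, $\epsilon_k\le C\|e_k\|$.

More generally, we call $\{e_k\}\subset C(\overline\Omega)$ *admissible* if $e_0\ne0$ and (2.1) holds for some continuous $V_k$ and $a_k$ with $\epsilon_k\le\epsilon_*$. The constant $\epsilon_*\le\frac12\min(1,\lambda_1)$ will be reduced once, in Lemma 3.3. We take $\eta$ so small that the errors of Newton sequences are admissible.

If $\|V\|\le\lambda_1/2$, then $J+V$ obeys the maximum principle in $\Omega$ and its subdomains. We also need the following linear estimates.

**Lemma 2.1.** *Let $V,g\in C(\overline\Omega)$ with $\|V\|\le\lambda_1/2$, and let $(J+V)y=g$ with $y|_{\partial\Omega}=0$. Then*

*(i) $\|y\|_{W^{2,p}}\le C_p\|g\|_p$ for $1<p<\infty$;*

*(ii) $\|\nabla y\|^2\le C\|y\|\,\|g\|$;*

*(iii) $y\ge c\,\delta\int g\delta$ if $g\ge0$;*

*(iv) $|y(x)|\le C\int|x-x'|^{2-d}|g(x')|\,dx'$ if $d\ge3$.*

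*Proof.* For $g\ge0$ we have $(J+\lambda_1/2)^{-1}g\le y\le(J-\lambda_1/2)^{-1}g$. Hence the standard $L^p$ estimates [9] and Green function bounds for these two fixed operators give (i) and (iv) uniformly in $V$.

Part (ii) follows from the inequality $\|\nabla y\|^2\le C\|y\|\|\Delta y\|$ of [3, Lemma A.2], on absorbing the lower-order terms.

Part (iii) is proved as in [4, Lemma 3.2]. Let $\tilde y=(J+\lambda_1/2)^{-1}g$ and fix a ball $B\Subset\Omega$. Hopf's lemma for the adjoint operator gives $\int_B\tilde y\ge c\int g\delta$. The weak Harnack inequality gives $\inf_B\tilde y\ge c\int_B\tilde y$. Comparison and Hopf's lemma in $\Omega\setminus B$ give $\tilde y\ge c\,\delta\inf_B\tilde y$. ∎

In particular, an admissible sequence satisfies $e_k>0$ in $\Omega$ for $k\ge1$. Our first result limits what can go wrong in any dimension.

**Lemma 2.2.** *For every Newton sequence there is $\rho\in(0,1)$ such that, with $\mu_k=\rho^{2^k}$,*

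$$\log\|e_k\|=\log\mu_k+O(k),\qquad\log e_k(x)=\log\mu_k+O(k)\quad(x\in\Omega). \tag{2.2}$$

*Thus $q_k(x)$ grows at most geometrically, and $e_{k+1}(x)=o(e_k(x)^\theta)$ for every $\theta<2$.*

*Proof.* Let $A_k=\|e_{k+1}\|/\|e_k\|^2\le C$. By Lemma 2.1(ii), $\|\nabla e_{k+1}\|\le CA_k^{-1/2}\|e_{k+1}\|$. Hence $e_{k+1}\ge\frac12\|e_{k+1}\|$ on a ball $B(\bar x,r)\subset\Omega$ of radius $r=cA_k^{1/2}$.

On this ball, $\psi=r^2-|x-\bar x|^2$ satisfies $(J+V_{k+1})\psi\le C$. The maximum principle gives $e_{k+2}\ge c\|e_{k+1}\|^2\psi$ there. Therefore $A_{k+1}\ge cA_k$, and $\log A_k=O(k)$.

It follows that $2^{-k}\log\|e_k\|$ has a finite limit $\log\rho$, and that

$$\log\|e_k\|=\log\mu_k-\sum_{j\ge k}2^{k-j-1}\log A_j. \tag{2.3}$$

The normwise quadratic estimate shows that $\rho<1$. Finally, $\int e_{k+1}^2\delta\ge cr^{d+1}\|e_{k+1}\|^2$, so Lemma 2.1(iii) gives $e_{k+2}\ge cA_k^{(d+1)/2}\|e_{k+2}\|\,\delta$. Together with (2.3), this proves (2.2). ∎

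## 3. Fast local convergence

We use the Liouville theorems of Gidas and Spruck [8] in the following form (see also [15, Theorems 8.1 and 8.2]). Let $d\le5$ and $\alpha>0$, and let $\Pi$ be $\mathbb R^d$ or a half-space. Then zero is the only bounded nonnegative classical solution of $-\Delta W=\alpha W^2$ in $\Pi$ that vanishes on $\partial\Pi$.

The next lemma turns this into an inequality for arbitrary nonnegative functions. Its proof combines a critical radius of the kind used by Shen [16] with the doubling argument of Poláčik, Quittner and Souplet [14].

**Lemma 3.1.** *Suppose that $d\le5$. If $w,z\in H_0^1(\Omega)$, $w\ge0$ and $-\Delta z=aw^2$, then*

$$\int aw^3\le C_0\left(1+\|\nabla(z-w)\|_2^2\right), \tag{3.1}$$

*where $C_0$ depends only on $\Omega$ and $a$.*

*Proof.* We may assume that $\int w^3\ge1$. Put $p=\nabla(w-z)$, so that $-\Delta w=aw^2-\operatorname{div}p$ in $\Omega$, and extend $w$ and $p$ by zero. Let $s=6-d>0$. For $x\in\mathbb R^d$, the equation

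$$r(x)^s\int_{B(x,r(x))}w^3=1$$

defines a unique $r(x)\ge(\int w^3)^{-1/s}$. The inclusion $B(x,r(x))\subset B(y,r(x)+|x-y|)$ shows that $r$ is 1-Lipschitz. Call $x$ *$K$-regular* if $r(x)\le1/K$ and $r\ge r(x)/2$ on $B(x,Kr(x))$.

*Step 1.* We claim that there is $K\ge2$, depending only on $\Omega$ and $a$, such that every $K$-regular point satisfies

$$\int_{B(x,Kr(x))}|p|^2\ge K^{-1}r(x)^{-s}. \tag{3.2}$$

Otherwise, for each $K=j$ there is a counterexample $(w_j,p_j,x_j)$, with radius $r_j\le1/j$. Define

$$W_j(\xi)=r_j^2w_j(x_j+r_j\xi),\qquad P_j(\xi)=r_j^3p_j(x_j+r_j\xi).$$

Then $-\Delta W_j=a(x_j+r_j\xi)W_j^2-\operatorname{div}P_j$ in $\Omega_j=(\Omega-x_j)/r_j$, and

$$\int_{B(0,1)}W_j^3=1,\qquad\int_{B(\xi,1/2)}W_j^3\le2^s\ \ (|\xi|<j),\qquad\int_{B(0,j)}|P_j|^2<\frac1j.$$

Testing with $\chi^2W_j$, for cutoff functions $\chi$, bounds $W_j$ in $H^1_{\rm loc}(\mathbb R^d)$. Since $d\le5$, a subsequence converges to some $W\ge0$, weakly in $H^1_{\rm loc}$ and strongly in $L^3_{\rm loc}$. In particular $W\ne0$.

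Each $\Omega_j$ meets $B(0,1)$. We may therefore assume that $x_j\to\bar x\in\overline\Omega$ and that $\Omega_j$ tends to a set $\Pi$ which is $\mathbb R^d$ or a half-space. Then $W$ vanishes outside $\Pi$ and solves $-\Delta W=a(\bar x)W^2$ weakly in $\Pi$.

Regard this as a linear equation with potential $a(\bar x)W$. The potential is uniformly bounded in $L^3$ on unit balls, and $3>d/2$. Local elliptic estimates thus show that $W$ is bounded and classical. This contradicts the Liouville theorems.

*Step 2.* Choose a maximal disjoint family of balls $B(x_i,Kr_i)$, where $x_i$ is $K$-regular and $r_i=r(x_i)$. The family is finite.

Let $r(x)\le1/K$. If $x$ is not $K$-regular, move to a point of $B(x,Kr(x))$ where $r$ is less than half as large, and repeat. Since $r$ is bounded below, we reach a $K$-regular point $x'$ with $r(x')\le r(x)$ and $|x'-x|\le2Kr(x)$.

By maximality, $B(x',Kr(x'))$ meets some $B(x_i,Kr_i)$. At a common point $y$ we have $r_i/2\le r(y)\le(K+1)r(x')$. Hence $r_i\le3Kr(x)$ and $|x-x_i|\le5K^2r(x)$. Thus, for every $x\in\mathbb R^d$,

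$$r(x)^{-6}\le K^6+C\sum_i\max(r_i,|x-x_i|)^{-6}.$$

Because $d<6$, the integral of the $i$-th summand over $\mathbb R^d$ is $Cr_i^{-s}$. Let $\Omega'$ be the neighbourhood of $\Omega$ of width $\max(1,\operatorname{diam}\Omega)$. Then (3.2) and disjointness give

$$\int_{\Omega'}r^{-6}\le C+C\int|p|^2. \tag{3.3}$$

*Step 3.* Let $y\in\Omega$. Then $r(y)\le\max(1,\operatorname{diam}\Omega)$. Every $x\in B(y,r(y)/2)$ therefore lies in $\Omega'$ and satisfies $|x-y|<r(x)\le\frac32r(y)$. By Fubini's theorem,

$$\int_{\Omega'}r^{-6}=\int_{\Omega'}r(x)^{-d}\int_{B(x,r(x))}w(y)^3\,dy\,dx\ge c\int w^3 .$$

With (3.3), this proves (3.1). ∎

We next measure how concentrated the error is. Let $S=-\Delta$, and equip $H^1_0(\Omega)$ with the inner product $\langle u,v\rangle=\int vSu$ and the norm $\|\cdot\|_H$. When $b=0$ we may take $S=J$ instead, and we say so when we do. For an admissible sequence and $k\ge1$, define

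$$E_k=\frac{\|e_k\|_H^6}{\left(\int ae_k^3\right)^2},\qquad t_k=\frac{\|e_k\|_H^2}{\int ae_k^3},\qquad w_k=t_ke_k .$$

The quotient $E_k$ is unchanged when $e_k$ is scaled, and $\|w_k\|_H^2=\int aw_k^3=E_k$. We also set

$$z_k=S^{-1}(aw_k^2),\qquad y_k=t_k^2e_{k+1},\qquad D_k=\|z_k-w_k\|_H^2,$$

and let $\vartheta_k$ be the angle between $y_k$ and $z_k$. Note that

$$\sin\vartheta_k\le\frac{\|y_k-z_k\|_H}{\max(\|y_k\|_H,\|z_k\|_H)}. \tag{3.4}$$

**Lemma 3.2.** *In every dimension, and for either choice of $S$, we have $\|z_k\|_H^2=E_k+D_k$ and*

$$E_{k+1}\le\frac{E_k}{(1+D_k/E_k)^3\cos^6\vartheta_k}, \tag{3.5}$$

$$\|S^{-1}((a_k-a)w_k^2)\|_H\le\epsilon_k\|z_k\|_H. \tag{3.6}$$

*Proof.* Since $\langle z_k,w_k\rangle=\int aw_k^3=\|w_k\|_H^2$, the vector $z_k-w_k$ is orthogonal to $w_k$. This gives the first identity. By Hölder's inequality,

$$0<\|y_k\|_H\|z_k\|_H\cos\vartheta_k=\int aw_k^2y_k\le E_k^{2/3}\Big(\int ay_k^3\Big)^{1/3}.$$

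Taking sixth powers yields (3.5). Finally, for $\psi\in H_0^1$,

$$\Big|\int(a_k-a)w_k^2\psi\Big|\le\epsilon_k\langle z_k,|\psi|\rangle\le\epsilon_k\|z_k\|_H\|\psi\|_H,$$

which is (3.6). ∎

Together, the last two lemmas show that a large quotient contracts, despite the convection.

**Lemma 3.3.** *Suppose that $d\le5$. There are constants $\epsilon_*$, $E_*$ and $\sigma\in(0,1)$ such that every admissible sequence satisfies*

$$E_{k+1}\le\max(E_*,\sigma E_k)\qquad(k\ge1).$$

*Proof.* By (2.1),

$$-\Delta(y_k-z_k)=(a_k-a)w_k^2-\operatorname{div}(by_k)+(\operatorname{div}b+f_u(u^*)-V_k)y_k .$$

Hence (3.6) gives $\|y_k-z_k\|_H\le\epsilon_k\|z_k\|_H+C\|y_k\|_2$. Moreover,

$$\|y_k\|_2\le C\Big(\int ay_k^3\Big)^{1/3}=CE_{k+1}^{-1/6}\|y_k\|_H.$$

By (3.4), $\sin\vartheta_k\le\epsilon_*+CE_{k+1}^{-1/6}$, with $C$ independent of $\epsilon_*$.

Let $\sigma=(1+1/(2C_0))^{-1}$. Choose $\epsilon_*$ small and $E_*\ge2C_0\sigma^{-2}$ large, so that $E_{k+1}>E_*$ implies $\cos^6\vartheta_k\ge\sigma^2$.

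Suppose that $E_{k+1}>E_*$. Then (3.5) gives $E_k\ge\sigma^2E_{k+1}>2C_0$. Lemma 3.1 states that $E_k\le C_0(1+D_k)$, so $D_k\ge E_k/(2C_0)$. A second use of (3.5) gives $E_{k+1}\le\sigma E_k$. ∎

A bound on $E_k$ controls the shape of the error three steps later. For $v\ne0$, let $\gamma(v)=\|v\|^{-2}\int v^2\delta$.

**Lemma 3.4.** *Suppose that $d\le5$. For every admissible sequence and every $k\ge k_0=C(1+|\log\gamma(e_0)|)$,*

$$e_k\asymp\|e_k\|\,\delta\ \text{ in }\Omega,\qquad\|e_{k+1}\|\asymp\|e_k\|^2. \tag{3.7}$$

*Proof.* Lemma 2.1(i) and (iii) give $E_1\le C\gamma(e_0)^{-6}$. By Lemma 3.3, $E_k\le E_*$ for all $k\ge C(1+|\log\gamma(e_0)|)$.

Fix such a $k$ and put $m=\|e_k\|_{10/3}$. Sobolev's inequality and the bound on $E_k$ give $m\le C\|e_k\|_H\le C\|e_k\|_3$. By Hölder's inequality,

$$cm^3\le\int e_k^3\le\Big(\int e_k^2\delta\Big)^{1/20}m^{29/10}\Big(\int\delta^{-5/8}\Big)^{2/25}.$$

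Thus $\int e_k^2\delta\ge cm^2$, and three applications of Lemma 2.1(iii) give $e_{k+3}\ge cm^8\delta$.

For $d\le5$ we have $W^{2,5/3}\subset L^5$, $W^{2,5/2}\subset L^{12}$ and $W^{2,6}\subset C^1$. Lemma 2.1(i) therefore gives

$$\|e_{k+1}\|_5\le Cm^2,\qquad\|e_{k+2}\|_{12}\le Cm^4,\qquad\|e_{k+3}\|_{C^1}\le Cm^8 .$$

Hence $e_{k+3}\asymp m^8\delta$, which proves the first relation in (3.7). The second follows from the first and Lemma 2.1(i) and (iii). ∎

We can now state the main result, for both errors and residuals.

**Theorem 3.1.** *Suppose that* **A1**–**A2** *hold and that $d\le5$. Then, for every Newton sequence, every $k\ge k_0=C(1+|\log\gamma(e_0)|)$ and every $x\in\Omega$,*

$$\text{(i)}\quad\frac{e_{k+1}(x)}{e_k(x)^2}\asymp\frac1{\delta(x)},\qquad\qquad\text{(ii)}\quad\frac{|F(u_{k+2})(x)|}{|F(u_{k+1})(x)|^2}\asymp\frac1{\delta(x)^2}.$$

*The constants do not depend on $u_0$, $k$ or $x$.*

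*Proof.* Part (i) is immediate from (3.7). The same relations give $0<e_{k+1}\le C\|e_k\|e_k\le\frac12e_k$, provided $\eta$ is small. By (1.2), Taylor's formula and **A2**,

$$-F(u_{k+1})=f(u_{k+1})-f(u_k)-f_u(u_k)(u_{k+1}-u_k)\asymp(e_k-e_{k+1})^2\asymp e_k^2 .$$

Thus (ii) follows from (i). ∎

Without convection, the iterates also approach $u^*$ along a definite tangent.

**Theorem 3.2.** *Suppose that* **A1**–**A2** *hold, that $d\le5$ and that $b=0$. For every Newton sequence there is a positive solution $\phi$ of $J\phi=a\phi^2$, $\phi|_{\partial\Omega}=0$, such that*

$$u_k=u^*-\mu_k\phi+o(\mu_k)\ \text{ in }C^1(\overline\Omega),\qquad\mu_{k+1}=\mu_k^2 .$$

*In particular, $q_k(x)\to1/\phi(x)$ for every $x\in\Omega$.*

*Proof.* Let $v_k=e_k/\mu_k$, with $\mu_k$ as in Lemma 2.2. By (2.3) and (3.7), $v_k\asymp\delta$ for large $k$. Also $(J+V_k)v_{k+1}=a_kv_k^2$ with $\epsilon_k=O(\mu_k)$. Hence $\{v_k\}_{k\ge1}$ is relatively compact in $C^1(\overline\Omega)$.

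Take $S=J$ and define

$$I(v)=\tfrac12\|v\|_H^2-\tfrac13\int av^3,\qquad\zeta_k=J^{-1}(av_k^2),\qquad g_k=\|\nabla I(v_k)\|_H=\|v_k-\zeta_k\|_H .$$

Convexity of $t^3$ on $[0,\infty)$ gives $\frac13\int a\zeta_k^3\ge\frac13\int av_k^3+\langle\zeta_k,\zeta_k-v_k\rangle$. This is equivalent to $I(\zeta_k)\le I(v_k)-\frac12g_k^2$. Since $\|v_{k+1}-\zeta_k\|_H=O(\mu_k)$, we obtain

$$I(v_{k+1})\le I(v_k)-\tfrac12g_k^2+O(\mu_k).$$

Therefore $I(v_k)$ has a limit $I_\infty$ and $g_k\to0$. For a sufficiently large $M$, the numbers $H_k=I(v_k)-I_\infty+M\mu_k$ eventually satisfy

$$H_k-H_{k+1}\ge\tfrac12g_k^2+\mu_k,\qquad H_k>0.$$

We finish with the usual Łojasiewicz argument (compare [1]). The Łojasiewicz–Simon inequality [7] applies to a real-analytic functional on a Hilbert space whose Hessian at a critical point $\phi$ is Fredholm. It states that $|I(v)-I(\phi)|^{1-\theta}=O(\|\nabla I(v)\|_H)$ near $\phi$, for some $\theta\in(0,\frac12]$.

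Here $I$ is a polynomial, and its Hessian is a compact perturbation of the identity. The limit points of $\{v_k\}$ form a compact set of critical points at level $I_\infty$. A finite covering gives one $\theta$ for which $H_k^{1-\theta}=O(g_k+\mu_k^{1/2})$. By concavity, for some $c'>0$ and all large $k$,

$$H_k^\theta-H_{k+1}^\theta\ge\theta H_k^{\theta-1}(H_k-H_{k+1})\ge c'(g_k+\mu_k^{1/2}).$$

Hence $\sum\|v_{k+1}-v_k\|_H<\infty$. So $v_k$ converges in $H^1_0$, and by compactness in $C^1$, to a critical point $\phi\ge c\delta$. Finally, $q_k=v_{k+1}/v_k^2\to1/\phi$. ∎

## 4. Application to discretized systems

Let $R:C(\overline\Omega)\to C(\overline\Omega)$ be the Dirichlet solution operator of $-\Delta+b\cdot\nabla$, so that (1.1) reads $u=Rf(u)$. Consider the finite systems

$$u=R_hf(u), \tag{4.1}$$

where the linear operators $R_h$ have finite rank and satisfy the following assumption.

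**A3.** $R_h\to R$ in the operator norm of $C(\overline\Omega)$ as $h\to0$.

Galerkin methods have the form (4.1), and **A3** then expresses their maximum-norm convergence on the linear problem. For nodal finite elements, the components of (4.1) are the values at the nodes. We do not assume a discrete maximum principle.

By **A1** and the compactness of $R$, the operator $\mathrm{Id}-Rf_u(u^*)$ is invertible. For small $h$, (4.1) therefore has a locally unique root $u^{*,h}\to u^*$. Newton's method converges to it quadratically in norm, with a neighbourhood and a constant independent of $h$. We write $u_k^h$ for its iterates and $e_k^h=u^{*,h}-u_k^h$.

**Theorem 4.1.** *Suppose that* **A1**–**A3** *hold and that $d\le5$. Let $u_0^h\to u_0$ uniformly, where $0<\|u_0-u^*\|<\eta$, and let $\delta_0>0$. Then there are $k_1$ and $h_1>0$ such that*

$$\frac{e^h_{k+1}(x)}{e^h_k(x)^2}\asymp\frac1{\delta(x)}\qquad\text{whenever }k\ge k_1,\ h\le h_1,\ \delta(x)\ge\delta_0. \tag{4.2}$$

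*The constants in (4.2) depend only on the continuous problem.*

*Proof.* Let $G(v)=J^{-1}(av^2)$ and $T(v)=G(v)/\|G(v)\|$. Nonzero orbits of $G$ are admissible. Let $\mathcal K$ be the set of unit vectors of $C(\overline\Omega)$ that satisfy the first relation in (3.7). Choose $\gamma_0>0$ with $\gamma\ge2\gamma_0$ on $\mathcal K$, and let $\mathcal U$ be the set of unit vectors with $\gamma\ge\gamma_0$. By Lemma 3.4, there is $m$ such that $T^j(\mathcal U)\subset\mathcal K$ for all $j\ge m$.

Fix $\varepsilon>0$ so small that every unit vector $v$ within $\varepsilon$ of $\mathcal K$ lies in $\mathcal U$ and satisfies $v(x)\asymp\delta(x)$ where $\delta(x)\ge\delta_0$. The constants here can be kept within a factor two of those defining $\mathcal K$.

For unit vectors, Lemma 2.1 gives $\|G(v)\|\ge c\gamma(v)$ and $\gamma(Tv)\ge c\gamma(v)^2$. Moreover, $G$ and $\gamma$ are Lipschitz on the unit sphere. Hence there is $\tau>0$ with the following property: if $v_0\in\mathcal U$ and

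$$v_{j+1}=\frac{G(v_j)+r_j}{\|G(v_j)+r_j\|},\qquad\|r_j\|\le\tau, \tag{4.3}$$

then $\|v_j-T^jv_0\|\le\varepsilon$ for $j\le2m$. In particular $v_m\in\mathcal U$. Restarting at $m,2m,\dots$ shows that $v_j$ is within $\varepsilon$ of $\mathcal K$ for all $j\ge m$. For $\tau$ small, we also have $\|G(v_j)+r_j\|\asymp1$ for these $j$.

The discrete version of (2.1) is $e_{k+1}^h=(\mathrm{Id}-R_hf_u(u_k^h))^{-1}R_h(a_k^h(e_k^h)^2)$. It gives

$$\|e^h_{k+1}-G(e_k^h)\|\le C\left(\|R_h-R\|+\|u^{*,h}-u^*\|+\|e_k^h\|\right)\|e_k^h\|^2 .$$

Choose $k_2$ such that the continuous error satisfies $e_{k_2}/\|e_{k_2}\|\in\mathcal K$ and $C\|e_{k_2}\|<\tau/2$. Since $e^h_{k_2}\to e_{k_2}$, for all small $h$ the vectors $v_j=e^h_{k_2+j}/\|e^h_{k_2+j}\|$ satisfy (4.3) with $v_0\in\mathcal U$. This proves (4.2) with $k_1=k_2+m$. ∎

## 5. Discussion of higher dimensions

For $d\ge7$, the Newton error can collapse onto a point in a self-similar way. We first construct its profile. Let $\Gamma$ be the fundamental solution of $-\Delta$ in $\mathbb R^d$.

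**Lemma 5.1.** *Suppose that $d\ge7$. There are $\lambda\in(0,1)$ and a positive, continuous, radial function $\Phi(\xi)=O((1+|\xi|)^{2-d})$ such that*

$$\Phi(\xi)=\lambda^2(\Gamma*\Phi^2)(\lambda\xi). \tag{5.1}$$

*Proof.* Write $\Phi(\xi)=|\xi|^{-2}z(\log|\xi|)$ and $\lambda=e^\tau$, and put $\nu=d-4$. By the formula for the potential of a radial function, (5.1) becomes

$$z(t)=(K*z^2)(t+\tau),\qquad K(t)=\frac{\min(e^{2t},e^{-\nu t})}{d-2}. \tag{5.2}$$

Let $\hat K=K/\int K$.

*Step 1: a fixed-point problem.* For a large $M$, let $\mathcal C$ be the set of convex, $\nu$-Lipschitz functions $U:\mathbb R\to[0,\infty)$ with $U(0)=0$ and $\omega(U)=\int e^{-U}\le M$. This set is nonempty, convex, and compact for locally uniform convergence.

For $U\in\mathcal C$, let $p=\hat K*e^{-2U}$. Then $0<p<1$, and $p$ vanishes at infinity. It is log-concave, being a convolution of log-concave functions, and $\log p$ is $\nu$-Lipschitz because $\log\hat K$ is. Also,

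$$-p''-(d-6)p'+2\nu p=2\nu e^{-2U}.$$

If $p$ were constant on an interval, $U$ would be constant there, hence zero by convexity, and $p$ would equal 1. So $p$ has a unique maximizer $\tau$. By log-concavity, $\tau$ depends continuously on $U$. Thus

$$\mathcal MU=\log p(\tau)-\log p(\cdot+\tau)$$

defines a continuous map on $\mathcal C$.

*Step 2: invariance of $\mathcal C$.* Only the bound on $\omega$ needs checking. Write $\omega=\omega(U)$ and $Z=\int e^{-U}(1-e^{-U})$. Then

$$\omega(\mathcal MU)=\frac{\omega-Z}{\max p},\qquad\max p\ge p(0)\ge c_0=\int\hat K(t)e^{-2\nu|t|}\,dt .$$

We claim that $\max p\ge1-Z/\omega$ whenever $\omega$ exceeds a constant $\omega_0$ depending only on $d$. Then $\omega(\mathcal MU)\le\max(\omega,\omega_0/c_0)$, and any $M\ge\omega_0/c_0$ will do.

The proof of the claim uses only the symmetric bound $\int_{|t|>s}\hat K\le e^{-2s}$. We may thus assume that $\int_0^\infty e^{-U}\ge\omega/2$. Define $L>0$ by $U(L)=1$. Since $U(t)\ge t/L$ for $t\ge L$, we have $L\ge\omega/4$. Since $e^{-t}(1-e^{-t})\ge t/5$ on $[0,1]$,

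$$Z\ge\frac15\int_0^LU\ge\max\Big(\frac1{10\nu},\ \frac{L\,U(L/2)}{10}\Big).$$

Let $s=\sqrt\omega$. For large $\omega$ we have $2s\le L/2$, and convexity gives

$$U(2s)\le\frac{4s}L\,U(L/2)\le640\,Z\omega^{-3/2}.$$

Consequently

$$p(s)\ge e^{-2U(2s)}(1-e^{-2s})\ge1-1280\,Z\omega^{-3/2}-e^{-2\sqrt\omega}.$$

Since $Z\ge1/(10\nu)$, the right-hand side is at least $1-Z/\omega$ for large $\omega$. This proves the claim.

*Step 3: the profile.* The Schauder–Tychonoff theorem gives $U=\mathcal MU$. A positive multiple $z$ of $e^{-U}$ then solves (5.2), and $z$ decays exponentially at both ends.

If $z=O(e^{-\alpha t})$ as $t\to+\infty$ and $2\alpha\ne\nu$, then (5.2) improves the exponent to $\min(2\alpha,\nu)$. Finitely many such steps give $z=O(e^{-\nu t})$. In the same way, $z=O(e^{2t})$ as $t\to-\infty$. Hence $\Phi$ satisfies the stated bound. By (5.1), it extends smoothly to the origin and $\nabla\Phi=O((1+|\xi|)^{1-d})$.

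It remains to show that $\lambda<1$. Let $\Psi=\Gamma*\Phi^2=\lambda^{-2}\Phi(\cdot/\lambda)$, $N=\int|\nabla\Phi|^2$ and $P=\int\Phi^3$. The Cauchy–Schwarz and Hölder inequalities give

$$P=\int\nabla\Psi\cdot\nabla\Phi\le\lambda^{(d-6)/2}N,\qquad\lambda^{d-6}N=\int\Phi^2\Psi\le\lambda^{(d-6)/3}P .$$

Thus $\lambda^{(d-6)/6}\le1$. If $\lambda=1$, then $-\Delta\Phi=\Phi^2$ and $N=P$. Pohozaev's identity $\frac{d-2}2N=\frac d3P$ would then force $d=6$. ∎

We now transplant this profile into an arbitrary problem by the Lyapunov–Perron method. Set $\Lambda_d=\lambda^{4-d}>1$.

**Theorem 5.1.** *Suppose that* **A1**–**A2** *hold and that $d\ge7$. For every $x_0\in\Omega$ there are starting points, arbitrarily close to $u^*$ in the maximum norm, whose Newton sequences satisfy*

$$q_k(x)=\Theta(\Lambda_d^k)\qquad\text{for every }x\in\Omega\setminus\{x_0\}.$$

*Proof.* After a translation and a scaling of $u$, we may assume that $x_0=0$ and $a(0)=1$. Constants may now depend on $x_0$.

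Let $X$ be the space of continuous functions on $\mathbb R^d$ with $\|W\|_X=\sup(1+|\xi|)^{d-3}|W(\xi)|<\infty$. Since $2(d-3)>d$, for $W$ and $W'$ in a bounded subset of $X$ we have

$$|\Gamma*(WW')|\le C(1+|\xi|)^{2-d},\qquad|\nabla\Gamma*(WW')|\le C(1+|\xi|)^{1-d}. \tag{5.3}$$

Thus $\mathcal T(W)=\lambda^2(\Gamma*W^2)(\lambda\,\cdot)$ is a bounded quadratic map on $X$ that fixes $\Phi$. Its derivative $A=\mathcal T'(\Phi)$ is compact, by (5.3) and the Arzelà–Ascoli theorem.

*Step 1: the rescaled Newton step.* For a small $\ell\in(0,\lambda)$, put $\ell_k=\ell\lambda^k$ and $\mu_k=\ell^{3\cdot2^k}\le\ell_k^3$. If $\|W-\Phi\|_X\le1$, the error $e=\mu_k\ell_k^{-2}W(\cdot/\ell_k)$ satisfies $\|e\|\le C\ell_k$. One Newton step from $u^*-e$ produces the error $\mu_{k+1}y$, where

$$(J+V)y=\tilde ag,\qquad g=\ell_k^{-4}W(\cdot/\ell_k)^2 .$$

Here $\|V\|\le C\ell_k$ and $|\tilde a-1|\le C\varrho$, with $\varrho(x)=\ell_k+|x|$. Extend $y$ by zero and define $\mathcal T_k(W)=\ell_{k+1}^2y(\ell_{k+1}\cdot)$. Each $\mathcal T_k$ is continuous and has relatively compact range in $X$. Replacing $y$ by $\bar y=\Gamma*g$ in this definition gives $\mathcal T(W)$.

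By (5.3) and the decay of $W$,

$$\varrho^2g+\varrho|\nabla\bar y|+\bar y\le C\ell_k^{d-4}\varrho^{2-d}. \tag{5.4}$$

Hence $|(J+V)(y-\bar y)|\le C\ell_k^{d-4}\varrho^{1-d}$ in $\Omega$, and $|y-\bar y|\le C\ell_k^{d-4}$ on $\partial\Omega$. We also have

$$\int_{\mathbb R^d}|x-x'|^{2-d}\varrho(x')^{1-d}\,dx'\le C\varrho(x)^{3-d}.$$

Lemma 2.1(iv) and the maximum principle therefore give

$$|y-\bar y|\le C\ell_k^{d-4}\varrho^{3-d} \tag{5.5}$$

in $\Omega$. Outside $\Omega$, where $\varrho\ge c$, the same bound follows from (5.4). After rescaling, it yields $\|\mathcal T_k(W)-\mathcal T(W)\|_X\le C\ell_k$.

*Step 2: an orbit converging to $\Phi$.* With $W_k=\Phi+Y_k$, the recurrence $W_{k+1}=\mathcal T_k(W_k)$ becomes

$$Y_{k+1}=AY_k+N_k(Y_k),\qquad\|N_k(Y)\|_X\le C(\|Y\|_X^2+\ell\lambda^k), \tag{5.6}$$

where each $N_k$ is continuous and compact on the unit ball.

Choose $\theta\in(\lambda,1)$ such that $A$ has no eigenvalue of modulus $\theta$. Let $P_-$ and $P_+$ be the spectral projections for the inside and the outside of that circle. Then $P_+$ has finite rank. For some $\theta_-<\theta<\theta_+$ and all $j\ge0$, we have $\|A^jP_-\|\le C\theta_-^j$ and $\|A^{-j}P_+\|\le C\theta_+^{-j}$, with inverses taken on the range of $P_+$.

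On the set of sequences with $\|Y_k\|_X\le\varepsilon\theta^k$ for all $k$, define

$$(\mathcal LY)_k=\sum_{0\le j<k}A^{k-1-j}P_-N_j(Y_j)-\sum_{j\ge k}A^{k-1-j}P_+N_j(Y_j).$$

Then $\|(\mathcal LY)_k\|_X\le C(\varepsilon^2+\ell)\theta^k$. So $\mathcal L$ preserves this closed convex set if $\varepsilon$ is small and $\ell\le\varepsilon^2$.

The series converge uniformly on the set, so $\mathcal L$ is continuous in the product topology. Each coordinate of $\mathcal L$ has relatively compact range, because the first sum is finite and the second is bounded in a finite-dimensional space. The Schauder–Tychonoff theorem gives a fixed point, which solves (5.6).

*Step 3: the quotients.* The functions $e_k=\mu_k\ell_k^{-2}W_k(\cdot/\ell_k)$ are the errors of a Newton sequence, and $\|e_0\|\le C\ell$ can be made arbitrarily small.

Fix $x\in\Omega\setminus\{0\}$. By (5.4) and (5.5), $e_{k+1}(x)=O(\mu_{k+1}\ell_k^{d-4})$. For small $\varepsilon$ we have $W_k\ge c$ on the unit ball, so $\int e_k^2\delta\ge c\mu_{k+1}\ell_k^{d-4}$. Lemma 2.1(iii) then gives the matching lower bound for $e_{k+1}(x)$. Hence $q_k(x)=\Theta(\ell_k^{4-d})=\Theta(\Lambda_d^k)$. ∎

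Thus the geometric growth allowed by Lemma 2.2 does occur. The restriction $d\le5$ is also necessary in Theorem 4.1. Indeed, for fixed $k$ the discrete quotient tends to $q_k(x)$ as $h\to0$. The bound (4.2) must therefore fail, for small $\delta_0$, at the starting points of Theorem 5.1 and at those of Example 1.1 with $d=6$.

## 6. Conclusion

For problems satisfying **A1**–**A2** in at most five dimensions, Newton's method needs no modification to converge Q-quadratically at every point. The difference between the interior and the region near the boundary is measured by the factor $1/\delta(x)$. In every higher dimension this guarantee fails, although every pointwise Q-order below two survives.

Two questions are left open. In dimension six we have proved failure for one problem, and have not determined which problems share it. In dimensions $d\ge7$ we have not shown that the starting points of Theorem 5.1 contain an open set. For $b=0$, Theorem A.1(ii) provides open sets on which the Q-factors are as large as we please on most of $\Omega$.

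## Appendix

We prove the claim of Example 1.1 for $d=6$, together with the last statement of §6. Let $q(x)=\limsup_kq_k(x)$.

**Theorem A.1.** *Suppose that* **A1**–**A2** *hold and that $b=0$.*

*(i) For the problem of Example 1.1 with $d=6$, every Newton sequence has $q=\infty$ almost everywhere.*

*(ii) If $d\ge7$ and $\varepsilon>0$, there is an open set of starting points in $C(\overline\Omega)$, with $u^*$ in its closure, for which $\int_\Omega dx/q(x)\le\varepsilon$.*

*Proof.* We use the notation of Lemma 3.2 with $S=J$. Then

$$J(y_k-z_k)=(a_k-a)w_k^2-V_ky_k,$$

so (3.6) gives $\|y_k-z_k\|_H\le C\epsilon_k\max(\|y_k\|_H,\|z_k\|_H)$. By (3.4) and (3.5),

$$E_{k+1}\le(1+C\epsilon_k)\,E_k\,(1+D_k/E_k)^{-3}. \tag{A.1}$$

Since $\sum\epsilon_k\le C\eta$, the sequence $E_k$ converges to a limit $E_\infty\le2E_1$. If $E_\infty>0$, then $D_k\to0$. We also have $\|y_k\|_H\ge(1-C\epsilon_k)E_k^{1/2}$, and therefore

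$$t_{k+1}/t_k^2=E_{k+1}^{1/2}/\|y_k\|_H\le2 .$$

We use the following observation twice. If positive numbers satisfy $s_{k+1}\le\kappa s_k^2$ for $k\ge k'$, and $\log s_k\ge-O(k)$, then $\kappa s_k\ge1$ for $k\ge k'$. Otherwise $s_k$ would decay doubly exponentially.

First take $s_k=t_k\mu_k$. Poincaré's inequality gives $t_k\ge c/\|e_k\|$, so (2.2) supplies the lower bound on $\log s_k$. Hence $t_k\mu_k\ge\frac12$, that is, $e_k/\mu_k\le2w_k$.

Next take $s_k=e_k(x)/\mu_k$ and any $\kappa>q(x)$. This gives $\liminf_ke_k(x)/\mu_k\ge1/q(x)$. By Fatou's lemma,

$$\int_\Omega\frac{dx}{q(x)}\le2\liminf_k\int w_k\le CE_\infty^{1/2}. \tag{A.2}$$

(i) By (A.2), we may assume that $E_\infty>0$, so that $D_k\to0$. A subsequence of $\{w_k\}$ converges weakly in $H_0^1$ and strongly in $L^2$. Its limit $\phi\ge0$ is a weak solution of $-\Delta\phi=\phi^2$.

The exponent 2 is critical for $d=6$. Weak solutions in $H^1_0$ are then smooth by the Brezis–Kato theorem [17, Appendix B]. Pohozaev's theorem excludes nonzero nonnegative solutions in a ball [17, Chapter III, §1]. Hence $\phi=0$, and the left-hand side of (A.2) vanishes.

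(ii) Let $e_0=t\chi((x-\bar x)/r)$, where $\bar x\in\Omega$, $\chi\ge0$ is a smooth bump function, and $t,r>0$ are small. Since $e_0$ is nonnegative and lies in $H_0^1$, (A.1) also holds for $k=0$. Thus $E_1\le2E_0=O(r^{d-6})$, uniformly in $t$.

The quantity $E_1$ depends continuously on $u_0$. For each $\varepsilon'>0$, the conditions $0<\|e_0\|<\eta$ and $E_1<\varepsilon'$ therefore define an open set with $u^*$ in its closure. Taking $\varepsilon'$ small and applying (A.2) completes the proof. ∎
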